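# A Short Proof of Causal Effect Identifiability When Only the Response Variable is Observable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Wu, Huang and Zhou (2020) showed that the causal effects of $p$ variables on a response can be identified by at most $p$ interventions, even if each experiment records only the response. Their main theorem states that every intervention chosen by their algorithm orients a new ancestor edge. We derive this theorem, their identifiability criterion and their bound from one elementary lemma: two Markov equivalent DAGs that predict the same effect of $X$ on $Y$ agree on the first edge of every directed path from $X$ to $Y$. The lemma is proved by taking a shortest counterexample. The argument needs no graph decomposition, and it also applies when the partially oriented graph is not a chain graph.

## 1. Introduction

An experiment often returns a single measurement, such as the recovery of a patient, although many variables take part in producing it. To choose between actions, one needs the effect of each of these variables on the measured response. Observational data generally leave several causal graphs possible, so the experiments have to separate them through the response alone.

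Wang et al. (2020) proposed the algorithm ACI for this task. Their main guarantee is that each of its interventions orients an undirected ancestor edge (their Theorem 2). The proof treats three conditions separately and invokes a lemma on paths in a chain component. A further theorem (their Theorem 1) and two propositions on graph decomposition support the conclusion that $p$ interventions identify all the effects (their Corollary 1).

We compare two fully directed graphs at a time instead. Our contributions are twofold:

(1) A short proof of all three results from one lemma, under the original assumptions. The only structural fact used is that Markov equivalent DAGs have the same skeleton and v-structures.

(2) A guarantee for all intermediate graphs. The original proof takes the current graph to be a chain graph, but an intervention can destroy this property.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 recalls the assumptions and the algorithm. Section 5 contains the proofs, and Section 6 concludes.

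## 2. Related Works

The problem, Definitions 1 and 2, Assumption 1 and the algorithm are due to Wang et al. (2020). We keep their numbers for the two theorems and the corollary, and use none of their results. Our comparison is with their main text, as we did not have access to their appendix. Wang & Zhou (2021) studied the problem with latent variables.

The closest ideas come from effect identification in partially directed graphs. The standard obstruction to covariate adjustment is a path that is causal in one DAG and an open back-door path in another (Perković et al., 2017; 2018). Perković (2020) characterized identifiability by the first edges of possibly causal paths. Guo & Perković (2021) showed that branching on the first edge of a shortest offending path enumerates the distinct effects. Their argument works in maximally oriented graphs, separates shielded from unshielded paths, and constructs a distribution under which the effects differ.

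We borrow both the obstruction and the use of a shortest path. Our change is to choose the path inside one DAG, relative to a second DAG. Acyclicity then replaces the theory of maximally oriented graphs, and the conclusion holds for the given pair of DAGs and the given distribution, as ACI requires.

The propagation of an orientation along a chordless path, used in Theorem 2, is the first rule of Meek (1995). It also underlies the critical sets of Fang & He (2020).

## 3. Preliminary

The variables are $X_1,\dots,X_p$ and the response $Y$. The letter $X$ denotes one of the first $p$. There are no latent variables, and the observational distribution $P$ is Markov and faithful to the true DAG. As in the original guarantee, distributions are known exactly.

A *chord* of a path is an edge, of any direction, between two nonconsecutive nodes of the path. An inner node is a *collider* if both of its edges on the path point into it. These edges form a *v-structure* if their other ends are nonadjacent. Markov equivalent DAGs have the same skeleton and v-structures (Verma & Pearl, 1990). All DAGs below are Markov equivalent to the true one.

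In a partially directed graph, *siblings* are nodes joined by an undirected edge. A *chain graph* has no partially directed cycle, and its *chain components* are the connected components of its undirected edges. Every edge inside a chain component is therefore undirected.

Let $\mathrm{Anc}_D$ be the set of ancestors of $Y$ in a DAG $D$, including $Y$. Integrating the non-ancestors out of the truncated factorization (Pearl, 2009) gives the effect predicted by $D$:

$$
P_D\big(y\mid do(X=x)\big)=\int\prod_{V\in \mathrm{Anc}_D\setminus\{X\}}P\big(v\mid \mathrm{pa}_D(V)\big)\,\mathrm d\mathbf u. \tag{1}
$$

Here $X$ is fixed at $x$, and $\mathbf u$ ranges over the values of $\mathrm{Anc}_D\setminus\{X,Y\}$. If $X\notin\mathrm{Anc}_D$, the right side is $P(y)$.

A *back-door path* is a path from $X$ to $Y$ whose first edge points into $X$. A set is *back-door admissible* if it contains no descendant of $X$ and blocks every back-door path, in the sense of d-separation. We need only one case of this definition: a set blocks a path without colliders exactly when it contains an inner node of that path.

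## 4. The Approach

We first recall the assumptions of Wang et al. (2020).

**Definition 1 (Minimal Parental Back-door Admissible Set).** For $X\in\mathrm{Anc}_D$, the MPS $\mathbf M_D(X)$ is a back-door admissible set of parents of $X$ in $D$, none of whose members is independent of $Y$ given $X$ and the remaining members.

The last requirement plays no part in our proofs.

**Assumption 1.** *For DAGs $D,D'$ and an intervention $do(X=x)$:*

*(a) if $X\in\mathrm{Anc}_D$, then $P_D(Y\mid do(X=x))\ne P(Y)$;*

*(b) if $X\in\mathrm{Anc}_D\cap\mathrm{Anc}_{D'}$ and $\mathbf M_D(X)\ne\mathbf M_{D'}(X)$, then $P_D(Y\mid do(X=x))\neq P_{D'}(Y\mid do(X=x))$.*

Part (b) is their interventional-faithfulness. Part (a) is the standing premise of their Section 3, and is used in their proof of Theorem 2.

### 4.1. Ancestor Causal Structure

At each stage there is a set of *candidate* DAGs that contains the true one. The *current graph* $G$ has their common skeleton, and it directs an edge exactly when all candidates agree on its direction. In particular, the edges of every v-structure are directed in $G$. At the start, $G$ is the essential graph. Later, ACI computes it with the rules of Meek (1995).

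Let $K$ consist of $Y$ and the nodes with a directed path to $Y$ in $G$. These are the *known ancestors*: $K\subseteq\mathrm{Anc}_D$ for every candidate $D$. An effect is *identifiable* if all candidates predict the same one.

**Definition 2 (Ancestor Edges).** An ancestor edge is an edge with an endpoint among the true ancestors of $Y$. Together, these edges form the ancestor causal structure.

**Theorem 1.** *Under Assumption 1, the following are equivalent:*

*(i) the effect of every variable on $Y$ is identifiable;*

*(ii) every ancestor edge is directed in $G$;*

*(iii) no undirected edge of $G$ has an endpoint in $K$.*

The proof is in Section 5.1. The algorithm repeats selection and inference until (iii) holds.

### 4.2. Structure Inference

An intervention on $X$ reveals $P(Y\mid do(X=x))$. Call the candidates that predict this distribution its *survivors*. The intervention *orients* an undirected edge at $X$ if all survivors give that edge the same direction. Candidates with the opposite direction are then dropped. The true DAG always survives, so these orientations are correct.

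ACI implements this step locally, grouping orientations at $X$ by their MPS. Equal MPSs give equal effects by the back-door formula, so it finds every orientation shared by the survivors.

### 4.3. Intervention Variable Selection

In a chain graph, ACI takes a chain component $C$ that meets $K$ and has at least two nodes. Put $A=C\cap K$. When $Y\notin C$, this is the set denoted $\mathrm{Anc}_Y[\ddot C]$ by Wang et al. (2020). The three conditions in their proof are as follows.

1. If $Y\in C$, the selected $X$ is a sibling of $Y$.
2. If $Y\notin C$ and no two nodes of $A$ are adjacent, $X$ is a sibling of a node of $A$.
3. If $Y\notin C$ and two nodes of $A$ are adjacent, $X$ belongs to $A$.

ACI prefers variables with many siblings, but we allow any such choice. All we use is a property common to the three conditions:

$$
C \text{ contains a node of } K\setminus\{X\},\quad\text{and } X \text{ or a sibling of } X \text{ lies in } K. \tag{2}
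$$

The current graph need not remain a chain graph. Start from an undirected triangle on $X,W,Y$, with $Y\to X$ in the true DAG, and intervene on $X$. The survivors are the three causal orders that place $Y$ before $X$. The new graph is the partially directed cycle $Y\to X-W-Y$.

When $G$ is not a chain graph, we select any sibling of a node of $K$, as conditions 1 and 2 already do. This never selects $Y$, since acyclicity directs every edge between $K\setminus\{Y\}$ and $Y$ into $Y$. Thus a selection is available whenever (iii) fails.

## 5. Theoretical Guarantee

Assumption 1 is in force throughout. Section 5.1 contains the complete proof of the three results. Section 5.2 adds an observation on cost.

### 5.1. Causal Effect Identifiability

**Lemma 1.** *Suppose that $D$ contains $X\to W$ with $W\in\mathrm{Anc}_D$, and that $D'$ contains $X\leftarrow W$. Then either $X\notin\mathrm{Anc}_{D'}$, or $\mathbf M_{D'}(X)$ contains a node that is a child of $X$ in $D$. In both cases, $D$ and $D'$ predict different effects of $X$ on $Y$.*

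*Proof.* We have $X\in\mathrm{Anc}_D$. If $X\notin\mathrm{Anc}_{D'}$, the effects differ by (1) and Assumption 1(a). So let $X\in\mathrm{Anc}_{D'}$.

Among the directed paths from $X$ to $Y$ in $D$ whose first edge is reversed in $D'$, take a shortest one,

$$\pi:\quad X\to V_1\to\cdots\to V_k=Y.$$

By acyclicity, every chord of $\pi$ points forward in $D$. Minimality therefore gives two facts.

- The subpath $V_1,\dots,V_k$ has no chord. A chord would shorten $\pi$ and keep its first edge.
- No $V_i$ with $i\ge2$ is a parent of $X$ in $D'$. Otherwise $X\to V_i\to\cdots\to Y$ would be a shorter choice.

In $D'$, the path $\pi$ begins with $X\leftarrow V_1$, so it is a back-door path and $V_1$ is not a collider. By the first fact, a later collider would give a v-structure that $D$ lacks. Hence $\mathbf M_{D'}(X)$ must contain an inner node of $\pi$, and by the second fact this node is $V_1$. Since $V_1$ is a child of $X$ in $D$, it is not in $\mathbf M_D(X)$. The effects differ by Assumption 1(b). □

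**Theorem 2.** *Let $X-V_1-\cdots-V_j$, with $j\ge1$, be a chordless undirected path of $G$ that ends in $K$. Then an intervention on $X$ orients $X-V_1$. In particular, every intervention selected in Section 4.3 orients at least one undirected ancestor edge.*

*Proof.* A candidate containing $X\to V_1$ directs the whole path forward. Indeed, the first backward edge would create a v-structure, whose edges would be directed in $G$. So $V_1$ is an ancestor of $Y$ in that candidate. By Lemma 1, it cannot survive together with a candidate containing $X\leftarrow V_1$. Thus $X-V_1$ is oriented.

For a selected $X$, take a shortest undirected path from $X$ to $K\setminus\{X\}$. In a chain graph, this path exists and its first edge meets $K$, both by (2). It is chordless because all edges inside $C$ are undirected. In any other graph, the selection rule makes it a single edge ending in $K$. In either case, its first edge is an ancestor edge and is oriented. □

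*Proof of Theorem 1.* Suppose (iii) fails, and take $X-W$ with $W\in K$. This is an undirected ancestor edge, so (ii) fails. Both of its directions occur among the candidates, so (i) fails by Lemma 1.

Suppose (iii) holds. In any candidate $D$, an edge into a node of $K$ is then directed in $G$, so its tail also lies in $K$. Hence $\mathrm{Anc}_D=K$ for every $D$, which gives (ii). The nodes of $K$ have the same parents in all candidates, so (1) gives (i). □

**Corollary 1.** *At most $p$ interventions identify the ancestor causal structure and the effect of every variable on $Y$.*

*Proof.* Each round orients a new edge by Theorem 2, so the algorithm reaches (iii), and Theorem 1 applies. There are $p$ possible targets. None needs a second experiment, because its first outcome can be reused. □

**Remark.** Theorem 1 holds without Assumption 1 if identifiability means that the candidates agree for *all* distributions in the model. Only the implication from (i) to (iii) needs a new argument, and the usual Gaussian witness supplies it (cf. Guo & Perković, 2021).

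Take a path $X-W\to\cdots\to Y$ of $G$ with $k$ edges. Let its nodes form a standard Gaussian Markov chain with consecutive correlations $1/2$, and let all other variables be independent standard Gaussians. This distribution factorizes according to every candidate. The mean of $Y$ under $do(X=x)$ is $2^{-k}x$ if $X\to W$, and $0$ if $X\leftarrow W$. Both means are continuous in the covariance matrix, and faithful distributions are dense in the Gaussian model (Spirtes et al., 2000). So the witness can also be taken faithful.

### 5.2. Intervention Cost Analysis

The reuse of outcomes allowed in Corollary 1 is never needed, so $p$ also bounds the number of rounds.

**Proposition 1.** *No variable is selected twice.*

*Proof.* Let $\mathcal S$ be the set of survivors of an intervention on $X$. Every later candidate contains each edge at $X$ on whose direction all of $\mathcal S$ agrees.

Suppose $X$ is selected again. The proof of Theorem 2 gives an undirected edge $X-W$ and a current candidate $D$ with $X\to W$ and $W\in\mathrm{Anc}_D$. The earlier round left this edge undirected, so some $D'\in\mathcal S$ contains $X\leftarrow W$.

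If $X\in\mathrm{Anc}_{D'}$, Assumption 1 shows that all of $\mathcal S$ share the MPS $\mathbf M_{D'}(X)$. Its members are therefore parents of $X$ in $D$, contrary to Lemma 1.

Otherwise, Assumption 1(a) shows that $X$ is an ancestor of $Y$ in no member of $\mathcal S$. A shortest directed path from $X$ to $Y$ in $D$ is chordless, so it has no collider in any equivalent DAG. Every member of $\mathcal S$ must then reverse its first edge. Hence $D$ reverses that edge too, a contradiction. □

## 6. Conclusion

Under Assumption 1, reversing the first edge of a directed path to the response changes the predicted effect. This fact follows from the choice of one shortest path. It yields the progress guarantee of ACI, the characterization of identifiability by ancestor edges, and the bound of $p$ interventions.

## References

Fang, Z. and He, Y. IDA with background knowledge. In *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence*, 2020.

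Guo, F. R. and Perković, E. Minimal enumeration of all possible total effects in a Markov equivalence class. In *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics*, 2021. arXiv:2010.08611.

Meek, C. Causal inference and causal explanation with background knowledge. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, pp. 403–410, 1995.

Pearl, J. *Causality*. Cambridge University Press, 2009.

Perković, E. Identifying causal effects in maximally oriented partially directed acyclic graphs. In *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence*, 2020. arXiv:1910.02997.

Perković, E., Kalisch, M., and Maathuis, M. H. Interpreting and using CPDAGs with background knowledge. In *Proceedings of the 33rd Conference on Uncertainty in Artificial Intelligence*, 2017. arXiv:1707.02171.

Perković, E., Textor, J., Kalisch, M., and Maathuis, M. H. Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *Journal of Machine Learning Research*, 18:1–62, 2018.

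Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*. MIT Press, 2000.

Verma, T. and Pearl, J. Equivalence and synthesis of causal models. In *Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence*, 1990.

Wang, T.-Z. and Zhou, Z.-H. Actively identifying causal effects with latent variables given only response variable observable. In *Advances in Neural Information Processing Systems 34*, 2021.

Wang, T.-Z., Wu, X.-Z., Huang, S.-J., and Zhou, Z.-H. Cost-effectively identifying causal effects when only response variable is observable. In *Proceedings of the 37th International Conference on Machine Learning*, PMLR 119, pp. 10060–10069, 2020.
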